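# Tight Tower Bounds on the Worst-case Episode Length for Logit Equilibria of Identical-interest Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Repeating a logit equilibrium of an $M$-stage stochastic game (SG) gives an approximate equilibrium of the time-averaged SG if the span of the $M$-stage values is small relative to $M$. This paper determines how large $M$ must be, in the worst case over logit equilibria, for identical-interest SGs with rewards in $[0,1]$ and a strongly connected transition graph. Apart from the smoothing bias, the error is at most $\Delta/M$ with $\Delta$ independent of $M$. For $N$ agents, $n$ states and temperature $\tau\to0$, the worst-case $\Delta$ is a tower of $n-1$ exponentials with $(N-1+o(1))/\tau$ on top. The lower bound uses games with two actions per agent and transition probabilities in $\{0,1/2,1\}$, in which the actual gain from deviating stays above a constant. Episodic individual Q-learning converges to the offending equilibria with positive probability from every initialization, under the usual step-size conditions.

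## 1. Introduction

In the stochastic games (SGs) of Shapley (1953), finite horizons allow backward induction, which makes them attractive substitutes for infinite ones. Sayin (2023) showed that agents who repeat an equilibrium of the $M$-stage game obtain an approximate *episodic equilibrium* of the infinite-horizon game. He also introduced episodic individual Q-learning, which reaches a logit equilibrium of the $M$-stage game in several classes of two-agent SGs with strongly connected transition graphs. For time-averaged utilities, the resulting error bound is
$$\delta/M+\tau\log|A^i|,$$
where $\tau$ is the temperature, $A^i$ is the action set, and $\delta$ is the span of the $M$-stage values over initial states. The span depends on $M$ and on the equilibrium reached. The bound therefore leaves open whether long episodes help, and how long they must be.

This paper answers both questions for identical-interest SGs with rewards in $[0,1]$ and a strongly connected graph. In the other classes covered by that work, the error need not decrease at all (Remark 1). Write $\exp_j$ for the $j$-fold iterated exponential, and consider $N\ge2$ agents and $n\ge 2$ states.

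- Long episodes do help. Every logit equilibrium has error at most $\Delta/M$ plus the smoothing bias, with $\Delta$ independent of $M$. Moreover, $\Delta\le\exp_{n-1}((N-1+o(1))/\tau)$ as $\tau\to0$ with the other parameters fixed (Theorem 1).
- Neither the height of this tower nor the constant $N-1$ can be reduced. For $b,\epsilon>0$ with $b+\epsilon<1$, there is an explicit $n$-state game with the following property. For every sufficiently small $\tau$ and every $M\le\exp_{n-1}((N-1)b/\tau)$, some stable logit equilibrium lets an agent gain more than $\epsilon$ by deviating (Theorem 2).
- Under the usual step-size conditions, episodic individual Q-learning converges to that equilibrium with positive probability from every initialization (Theorem 3).

For example, with two agents, two actions and four states, an almost-sure guarantee requires episodes that are triply exponential in $1/\tau$. Tuning the temperature does not remove the tower (Corollary 1).

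The mechanism is as follows. Suppose that leaving a state requires a joint move, and that attempting it alone costs $R$. Logit agents attempt it with probability about $e^{-R/\tau}$. Two such agents can therefore keep ignoring a better state until its value advantage reaches about $e^{R/\tau}$. That advantage can then serve as the cost of miscoordination at the better state. Each state adds one exponential.

In communicating Markov decision processes, the span of the optimal values is at most the diameter (Jaksch et al., 2010). That argument uses optimality and does not apply to inefficient equilibria. Even the single-agent logit backup can be expansive (Asadi and Littman, 2017). The closest horizon lower bound known to the author is the tight doubly exponential bound of Hansen et al. (2014) for zero-sum reachability games. Their Purgatory games, like the games below, send the play back to the bottom of a chain after a mistake. Exponential and doubly exponential lower bounds are also known for learning in potential games (Panageas et al., 2023; Anagnostides et al., 2026). Those concern the time needed to converge, whereas the obstruction here remains after convergence.

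Section 2 sets up the model. Sections 3 and 4 prove the upper and lower bounds. Section 5 treats the learning dynamics, and Section 6 concludes.

## 2. Stochastic Games and Logit Profiles

Consider an SG with $N\ge2$ agents, a set $S$ of $n\ge2$ states, finite action sets $A^i$ with product $A$, and transition kernel $p(s'\mid s,a)$. Its graph $G$ has an edge $s\to s'$ whenever $p(s'\mid s,a)>0$ for some $a$. Let $\underline p>0$ be a lower bound on the nonzero transition probabilities.

**Assumption 1.** *All agents have the same reward $r:S\times A\to[0,1]$, and $G$ is strongly connected.*

For a profile $\pi$ of behavioral strategies and an initial state $s$, the utility and the approximation error are
$$U(\pi;s)=\limsup_{K\to\infty}\frac1K\,\mathrm E\sum_{k=0}^{K-1}r(s_k,a_k),\qquad \mathrm{err}(\pi;s)=\max_i\sup_{\sigma^i}U(\sigma^i,\pi^{-i};s)-U(\pi;s).$$
The supremum is over all behavioral strategies of agent $i$.

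Divide time into episodes of length $M$. An *episodic* profile prescribes independent mixed actions $\pi_t(s)=(\pi^i_t(s))_i$ when the state is $s$ and $t\in\{1,\dots,M\}$ stages remain in the episode. It is an *$\epsilon$-episodic equilibrium* if $\mathrm{err}(\pi;s)\le\epsilon$ for all $s$.

Fix $\tau>0$. The logit response $\mathrm{br}(q^i)$ to a vector $q^i\in\mathbb R^{A^i}$ plays $a^i$ with probability proportional to $e^{q^i(a^i)/\tau}$. Functions of actions are extended to mixed actions by taking expectations. A *logit equilibrium* of a common-payoff game $Q:A\to\mathbb R$ is a profile $x$ with $x^i=\mathrm{br}(q^i)$, where $q^i=Q(\cdot,x^{-i})$ (McKelvey and Palfrey, 1995). Since $q^i-\tau\log x^i$ is a constant vector, averaging it under $x^i$ gives
$$q^i(a^i)=Q(x)+\tau H(x^i)+\tau\log x^i(a^i),\tag{1}$$
where $H(x^i)\in[0,\log|A^i|]$ is the entropy.

The vector $q=(q^i)_i$ is a fixed point of the map $\Psi$ given by $\Psi^i(q)=Q(\cdot,(\mathrm{br}(q^j))_{j\ne i})$. Call the equilibrium *stable* if every row of the Jacobian of $\Psi$ at $q$ has absolute sum less than one. Adding a constant to $Q$ affects neither the logit equilibria nor their stability.

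**Definition 1 (Logit Profile).** *Given an episodic profile $\pi$, put $v_0=0$ and*
$$Q_t(s,a)=r(s,a)+\sum_{s'}p(s'\mid s,a)\,v_{t-1}(s'),\qquad v_t(s)=Q_t(s,\pi_t(s)).$$
*Then $\pi$ is a logit profile if each $\pi_t(s)$ is a logit equilibrium of $Q_t(s,\cdot)$. It is stable if all these equilibria are stable. Its span is $\delta=\max_sv_M(s)-\min_sv_M(s)$.*

These are the logit equilibria of the $M$-stage game referred to above, and the limits described by Sayin (2023, Theorem 3). Remark 2 of that paper asserts that $\delta$ vanishes as $M\to\infty$ in irreducible games. Boundedness is the most one can ask: if the next state is always uniform and the reward depends only on the state, then $\delta$ equals the span of the reward for every $M$.

**Remark 1.** Without identical interests, the error need not decrease with $M$. Take two states, $+1$ and $-1$. Agent 1 receives the label of the state and agent 2 its negative. Agent 1 chooses the next state at $+1$, and agent 2 chooses it at $-1$. This game is zero-sum, has switching controllers, and has a complete graph.

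Define logit profiles with agent-specific values. The logit profile is unique and symmetric, and the controller mixes uniformly at the last stage. Every episode after the first thus starts at a uniform state, and agent 1's utility is $0$. She obtains $1$ by never leaving $+1$, whatever $M$ and $\tau$ are.

## 3. Upper Bound on the Approximation Error

The key fact is that logit agents cannot ignore a payoff that is exponentially larger than all the smaller ones. For $R>0$, define
$$\theta(R)=\frac{\tau}{N|A|(R+\tau)},\qquad B(R)=|A|\,(R+\tau|A|)\,e^{(N-1)(R+\tau)/\tau}.$$

**Proposition 1.** *Let $\Gamma>B(R)$. Suppose that every entry of $Q$ lies in $[0,R]\cup[\Gamma,\infty)$ and that some entry is at least $\Gamma$. Then every logit equilibrium $x$ satisfies $Q(x)\ge\theta(R)^N\Gamma$.*

*Proof.* Write $\theta=\theta(R)$ and $w=Q(x)$, and suppose that $w<\theta^N\Gamma$. Call an action $a^i$ rare if $x^i(a^i)<\theta$. Every joint action with payoff at least $\Gamma$ then contains a rare action. Since $\theta\le1/|A^i|$, (1) gives $q^i(a^i)\le w$ for rare actions. Hence
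$$w\le R+\sum_i\sum_{a^i\text{ rare}}x^i(a^i)q^i(a^i)\le R+N|A|\theta w=R+\frac{\tau w}{R+\tau},$$
so $w\le R+\tau$.

By (1) and $q^j\ge0$, every action of agent $j$ now has probability at least $e^{-(R+\tau)/\tau}/|A^j|$. If $Q(a)\ge\Gamma$, it follows that
$$q^1(a^1)\ge\Gamma e^{-(N-1)(R+\tau)/\tau}/|A|>R+\tau|A|.$$
But (1) gives $q^1(a^1)\le R+\tau+\tau\log|A|\le R+\tau|A|$, a contradiction. $\square$

**Theorem 1.** *Under Assumption 1, for every $\tau>0$ there is a finite $\Delta$, depending only on $(n,N,|A|,\underline p,\tau)$, such that every logit profile of any episode length $M$ satisfies*
$$\mathrm{err}(\pi;s)\le\frac\Delta M+\tau\max_i\log|A^i|\qquad\text{for all }s.\tag{2}$$
*If $G$ is aperiodic, then also $\delta\le\Delta$. For every $\eta>0$,*
$$\Delta\le\exp_{n-1}\Big(\frac{N-1+\eta}{\tau}\Big)\tag{3}$$
*once $\tau$ is below a threshold depending only on $(n,N,|A|,\underline p,\eta)$.*

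*Proof.* Partition $S$ into the cyclic classes of $G$, so that each edge leads from one class to the next. There is a single class if $G$ is aperiodic. Choose $L\ge1$ such that the endpoints of the walks of length $L$ from any state are exactly the states of its own class. As there are finitely many graphs on $n$ vertices, $L$ can depend on $n$ alone. Define
$$\kappa(R)=\underline p\,\theta(R)^N,\qquad F(R)=\kappa(R)^{-L}\big(B(R)+2L\big),$$
$$D_1=F(1),\qquad D_{j+1}=F(D_j+L),\qquad\Delta=D_{n-1}+2L.$$
The function $F$ is increasing and $F(R)\ge R$.

Fix a class $S_M$, and let $S_{M-1},\dots,S_0$ be the classes visited after it. Let $\underline v_t$ and $\overline v_t$ be the minimum and maximum of $v_t$ on $S_t$, and put $\delta_t=\overline v_t-\underline v_t$. Since rewards lie in $[0,1]$,
$$\underline v_{t+1}\ge\underline v_t,\qquad\overline v_{t+1}\le\overline v_t+1.\tag{4}$$
We show that $\delta_{t+2L}\le\max\{\delta_t,\Delta\}$ whenever $t+2L\le M$. By (4), this is immediate unless
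$$\underline v_{t+2L}<\underline v_t+2L.\tag{5}$$
Assume (5). For each integer $u\in[t,t+L]$, list the numbers $v_u(s)-\underline v_u$, $s\in S_u$, as $0=h_0(u)\le h_1(u)\le\cdots$.

*Step 1: $h_{j+1}(u)\le F(h_j(u)+L)$ for all such $u$ and $j$.*

Suppose not. Put $R=h_j(u)+L$, $\Gamma=h_{j+1}(u)$ and $\kappa=\kappa(R)$, so that $\kappa^L\Gamma>B(R)+2L$. Let $V$ be the set of states in $S_u$ with $v_u(s)-\underline v_u\ge\Gamma$. We claim that for $0\le\ell\le L$ and $s\in S_{u+\ell}$,
$$v_{u+\ell}(s)-\underline v_u\ \begin{cases}\ge\kappa^\ell\Gamma&\text{if a walk of length $\ell$ leads from $s$ to $V$,}\\ \le h_j(u)+\ell&\text{otherwise.}\end{cases}$$

This holds for $\ell=0$. Suppose it holds for some $\ell<L$, and take $s\in S_{u+\ell+1}$. Each entry of $Q_{u+\ell+1}(s,\cdot)-\underline v_u$ either lies in $[0,h_j(u)+\ell+1]\subseteq[0,R]$ or is at least $\underline p\kappa^\ell\Gamma>B(R)$. An entry of the second kind exists exactly when a walk of length $\ell+1$ leads from $s$ to $V$. Proposition 1 therefore proves the claim for $\ell+1$.

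At $\ell=L$, every state of $S_{u+L}=S_u$ has such a walk. Thus $\underline v_{u+L}\ge\underline v_u+2L$, contradicting (4) and (5).

*Step 2: some $u\in[t,t+L]$ has $|S_u|=1$ or $h_1(u)\le F(1)$.*

Otherwise each $v_u$ has a unique minimizer $s_u$ on $S_u$. For $t\le u<t+L$, each entry of $Q_{u+1}(s_{u+1},\cdot)-\underline v_u$ either lies in $[0,1]$ or is at least $\underline pF(1)>B(1)$. If $s_{u+1}$ had a successor other than $s_u$, Proposition 1 would give
$$\underline v_{u+1}-\underline v_u\ge\kappa(1)F(1)\ge2L,$$
contradicting (4) and (5). Hence every walk of length $L$ from $s_{t+L}$ ends at $s_t$. The choice of $L$ then forces $|S_t|=1$, a contradiction.

*Step 3: the error bound.*

For the index $u$ of Step 2, Step 1 gives $\delta_u\le D_{n-1}$. Thus $\delta_{t+2L}\le\Delta$ by (4). Since $\delta_t\le2L$ for $t\le2L$, induction gives $\delta_M\le\Delta$. In other words, $v_M$ varies by at most $\Delta$ on each class.

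We now compare episodes as in Sayin (2023, Theorem 1). By (1), at a stage with $t$ stages remaining, any action of agent $i$ against $\pi^{-i}$ gives
$$\mathrm E\big[r(s_k,a_k)+v_{t-1}(s_{k+1})\mid\text{history},a_k^i\big]\le v_t(s_k)+\tau\log|A^i|.$$
In an episode starting at $s$, a deviator therefore expects at most $v_M(s)+M\tau\log|A^i|$, while $\pi$ yields $v_M(s)$. The class in which each episode starts does not depend on the actions. This proves (2).

*Step 4: the size of $\Delta$.*

For $\tau\le1\le R$, the number $F(R)$ is at most a constant times $(R/\tau)^{NL+1}e^{(N-1)R/\tau}$. Put $c=N-1+\eta/2$. For small $\tau$, we get $F(R)\le e^{cR/\tau}$ for all $R\ge1$.

Let $P_j=\exp_j((N-1+\eta)/\tau)$. For small $\tau$, the inequality $(2c/\tau)(D_j+2L)\le P_j$ holds at $j=1$. If it holds at $j$, then $D_{j+1}\le e^{P_j/2}$. Since $P_j\ge e^{1/\tau}$, we have $(2c/\tau)(e^{P_j/2}+2L)\le e^{P_j}$ for small $\tau$, so the inequality holds at $j+1$. Taking $j=n-1$ gives (3). $\square$

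## 4. Lower Bound on the Episode Length

Fix $b,\epsilon>0$ with $b+\epsilon<1$, and put
$$\beta=(1-b-\epsilon)/4,\qquad\rho_j=b+2\beta-2^{-j}\beta.$$
The *ladder game* has states $0,\dots,n-1$ and actions $\{0,1\}$ for every agent. State $n-1$ is called the top.

| State | Actions | Reward | Next state |
|---|---|---|---|
| $j<n-1$ | all play $0$ | $\rho_j$ | $j$ |
| $j<n-1$ | all play $1$ | $\rho_j$ | $j$ or $j+1$, with equal probabilities |
| $j<n-1$ | not unanimous | $0$ | $0$ |
| top | agent 1 plays $0$ | $1-\beta$ | top |
| top | agent 1 plays $1$ | $1$ | $0$ |

The game satisfies Assumption 1 and has a self-loop at every state. It depends on neither $\tau$ nor $M$.

Below the top, the stage games are unanimity games up to an additive constant. Let $W(y,z)$ pay $y$ if all agents play $0$, pay $z$ if all play $1$, and pay $0$ otherwise. Put $\xi(y)=\tau e^{-y/(2\tau)}$.

**Proposition 2.** *There is $C=C(N)\ge1$ such that the following hold whenever $y\ge C\tau$.*

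*(a) If $|z|\le(\tau/C)e^{(N-1)y/\tau}$, then $W(y,z)$ has a stable logit equilibrium with value in $[y-\xi(y),y]$, in which each agent plays $1$ with probability at most $3e^{-y/\tau}$.*

*(b) If $z\ge y$, then $W(y,z)$ has a stable logit equilibrium with value in $[z-\xi(z),z]$.*

We call these the *staying* and the *climbing* equilibrium, respectively.

*Proof.* By scaling, assume $\tau=1$. A common probability $x$ of playing $1$ is a logit equilibrium if
$$x=\big(1+\exp\big(y(1-x)^{N-1}-zx^{N-1}\big)\big)^{-1}.$$
For $C$ large, the hypotheses of (a) imply that both $yx$ and $|z|x^{N-1}$ are at most $1/(2N)$ on the interval $0\le x\le3e^{-y}$. The right-hand side is then at most $e^{1-y}$, so it has a fixed point in that interval.

At this fixed point, $q^i(0)\le y$ and $|q^i(1)|\le1$, so the value is at most $y$. For $C$ large, it is at least
$$y(1-x)^N-x\ge y-3(Ny+1)e^{-y}\ge y-e^{-y/2}.$$
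The absolute row sums of the Jacobian are at most $2(N-1)\max\{yx,|z|x^{N-1}\}<1$. This proves (a).

For (b), exchange the two actions and apply (a), using $y\le z\le z^2/C\le e^z/C$. $\square$

**Theorem 2.** *There is $\tau_0>0$, depending only on $(N,b,\epsilon)$, with the following property. For every $n\ge2$, every $\tau\le\tau_0$ and every*
$$M\le\exp_{n-1}\Big(\frac{(N-1)b}{\tau}\Big),$$
*the ladder game has a stable logit profile with $\delta\ge\epsilon M$ and $\mathrm{err}(\pi;s)>\epsilon$ for all $s$.*

*Proof.* Choose $\tau_0\le\min\{\beta/6,b/C\}$ so that all $\tau\le\tau_0$ satisfy
$$(\tau/C)e^{y/\tau}\ge4+2y\quad\text{for all }y\ge\min\{b,\beta\},\tag{6}$$
$$\sum_{u=0}^\infty\xi\big(b+\beta\sqrt u/2\big)\le\beta/2,\qquad\max\{e^{-\beta/\tau},3e^{-b/\tau}\}\le\beta.\tag{7}$$
For $j\ge1$, put $E_j=\exp_j((N-1)b/\tau)$ and $T_j=2^j\lceil E_j\rceil$. Since $E_1\ge2$ and $e^x\ge2x$, we have $E_j\ge2^j$ and $T_j\ge4^j$. Also $M\le T_{n-1}$.

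*Step 1: the selection rule.*

At the top, payoffs depend only on agent 1's action, so the logit equilibrium is unique. If her two payoffs differ by $\tau u$ with $u\ge0$, the absolute row sums of the Jacobian are at most $2ue^{-u}<1$. This equilibrium is therefore stable.

Given $v_t$, write
$$y_j(t)=\rho_j+v_t(j)-v_t(0),\qquad g_j(t)=v_t(j)-v_t(j-1).$$
For $j<n-1$, the game $Q_{t+1}(j,\cdot)-v_t(0)$ equals $W\big(y_j(t),\,y_j(t)+g_{j+1}(t)/2\big)$. Select the climbing equilibrium if $g_{j+1}(t)>T_{j+1}$, and the staying equilibrium otherwise.

As long as Proposition 2 applies to these selections, it gives
$$v_{t+1}(j)\ge v_t(j)+\rho_j-\xi(y_j(t)),\tag{8}$$
$$v_{t+1}(j)\le v_t(j)+\rho_j+\begin{cases}0&\text{when staying,}\\ g_{j+1}(t)/2&\text{when climbing.}\end{cases}\tag{9}$$
Since $0\le v_t\le t$, we have $|g_i(t)|\le t$. Thus state $i-1$ does not climb while $t\le T_i$, and (9) yields
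$$\max_{l<i}v_t(l)\le\rho_{i-1}t\qquad\text{for }1\le i\le n-1\text{ and }t\le T_i.\tag{10}$$

We prove by induction on $t$ that the rule defines $v_0,\dots,v_t$ and that, for $1\le j\le n-2$,
$$v_t(j)\ge\rho_jt-\sum_{u<t}\xi\big(b+\beta\sqrt u/2\big)\qquad\text{if }t\le T_j,\tag{11}$$
$$g_j(t)\ge\beta E_j/2\qquad\text{if }t\ge T_j.\tag{12}$$
This is clear for $t=0$. Assume it for some $t<M$.

*Step 2: miscoordination is costly.*

We have $y_0(t)=b+\beta$. For $1\le j\le n-2$, we claim that
$$y_j(t)\ge\begin{cases}b+\beta\sqrt t/2&\text{if }t\le T_j,\\ b+\beta E_j/2&\text{if }t\ge T_j.\end{cases}\tag{13}$$
If $t\ge T_j$, then (12) applies to all of $g_1,\dots,g_j$, and the claim follows by summing.

If $t\le T_j$, let $i\ge1$ be the least index with $t\le T_i$. Then $i\le j$ and $\rho_j-\rho_{i-1}\ge2^{-i}\beta$. By (7), (10) and (11), $y_j(t)\ge b+2^{-i}\beta t$. Finally, $2^{-i}t\ge\sqrt t/2$. For $i=1$ this holds because $t$ is an integer, and for $i>1$ because $t>T_{i-1}\ge4^{i-1}$.

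*Step 3: the selected equilibria exist.*

Fix $j<n-1$, and write $y=y_j(t)$ and $X=(\tau/C)e^{(N-1)y/\tau}$. Since $y\ge b\ge C\tau$, Proposition 2(b) applies whenever the rule selects climbing.

When it selects staying, we have $|g_{j+1}(t)|\le\min\{t,T_{j+1}\}$. Indeed, $t>T_{j+1}$ forces $j+1\le n-2$, and then $g_{j+1}(t)\ge0$ by (12). Using (6), (13) and $\tau\le\beta/6$, we check that $\min\{t,T_{j+1}\}\le X$:

- If $j=0$, then $T_1\le4e^{(N-1)b/\tau}\le X$.
- If $j\ge1$ and $t\le T_j$, then $t\le e^{\sqrt t}\le e^{\beta\sqrt t/(2\tau)}\le X$.
- If $j\ge1$ and $t\ge T_j$, then $T_{j+1}\le4E_je^{E_j}\le e^{3E_j}\le e^{\beta E_j/(2\tau)}\le X$.

Also $y\le X/2$ by (6). Hence $|y+g_{j+1}(t)/2|\le X$, and Proposition 2(a) applies. This defines $v_{t+1}$.

*Step 4: the inequalities persist.*

Inequality (11) at $t+1$ follows from (8) and (13). If $t+1=T_j$, then (7), (10) and (11) give
$$g_j(T_j)\ge2^{-j}\beta T_j-\beta/2\ge\beta E_j/2.$$

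If $t\ge T_j$, then (13) gives $\xi(y_j(t))\le\beta e^{-E_j}\le2^{-j}\beta$. By (8), $v_{t+1}(j)\ge v_t(j)+\rho_{j-1}$. Now apply (9) at state $j-1$. If that state stays, then $g_j(t+1)\ge g_j(t)$. If it climbs, then
$$g_j(t+1)\ge g_j(t)/2>T_j/2\ge\beta E_j/2.$$
Thus (12) holds at $t+1$. The induction is complete, and the rule defines a stable logit profile $\pi$.

*Step 5: the span and the error.*

By (10) with $i=n-1$, every state below the top has $v_M(j)<(b+2\beta)M$. By (1), the value of the top increases by at least $1-\beta-\tau\log2$ at each step. Hence $\delta\ge(1-b-4\beta)M=\epsilon M$.

At the last stage of an episode, agent 1 remains at the top with probability at most $e^{-\beta/\tau}$. The play moves from $n-2$ to the top with probability at most $3e^{-b/\tau}$. By (7), every episode after the first starts at the top with probability at most $\beta$. Therefore $U(\pi;s)<b+3\beta$ for every $s$.

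Let agent 1 always play $0$ at the top and follow $\pi^1$ elsewhere. Since $\pi$ has full support, the play reaches the top almost surely, and it never leaves. Her utility is $1-\beta=b+3\beta+\epsilon$. $\square$

The two theorems match. Fix $n,N\ge2$. Let $\mathcal C$ be the class of $n$-state, $N$-agent games that satisfy Assumption 1 and have two actions per agent, an aperiodic graph, and transition probabilities in $\{0,1/2,1\}$.

**Corollary 1.** *(a) As $\tau\to0$, the supremum of $\delta$ over games in $\mathcal C$, episode lengths and logit profiles is*
$$\exp_{n-1}\Big(\frac{N-1+o(1)}\tau\Big).$$
*(b) Let $M^*(\varepsilon)$ be the least episode length for which some temperature makes every logit profile of every game in $\mathcal C$ an $\varepsilon$-episodic equilibrium. For all sufficiently small $\varepsilon$,*
$$\exp_{n-1}\Big(\frac{N-1}{8\varepsilon}\Big)\le M^*(\varepsilon)\le\exp_{n-1}\Big(\frac{N+1}{\varepsilon}\Big).$$

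*Proof.* Induction on $j\ge1$ gives $\exp_j(x+y)\ge e^y\exp_j(x)$ for $x,y\ge0$. Constant factors can therefore be absorbed into the top of a tower. Part (a) follows from Theorem 1 and from Theorem 2 with $b$ arbitrarily close to $1$. For the upper bound in (b), apply Theorem 1 with $\tau=\varepsilon$ and $\eta=1$. At the integer part of the stated length, the error is at most $2e^{-1/\varepsilon}+\varepsilon\log2\le\varepsilon$.

For the lower bound, consider a game whose state advances around a cycle with probability $1/2$, regardless of the actions. Let the reward be $\min\{\tau,1\}$ if agent 1 plays $0$, and $0$ otherwise. In a logit profile she plays $1$ with probability at least $1/(1+e)>1/4$. For $\varepsilon<1/4$, any admissible temperature thus satisfies $\tau\le4\varepsilon$. Now apply Theorem 2 with $b=1/2$ and $\epsilon=1/4$. $\square$

**Remark 2.** Smoothing is essential for Theorem 1. In the ladder game, let everyone play $0$, except that agent 1 leaves the top at the last stage. This is an exact equilibrium of the $M$-stage game. Started at the top, its repetition has error $1-\beta-\rho_0>\epsilon$ for every $M$.

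**Remark 3.** The tower cannot hold for all logit profiles of a game. In each stage game, select a maximizer of $Q(x)+\tau\sum_iH(x^i)$. This is a logit equilibrium with value at least $\max_aQ(a)-\tau\log|A|$. If $G$ is aperiodic, following a walk of length $L$ to a maximizer of $v_t$ gives
$$\delta_{t+L}\le(1-\underline p^L)\delta_t+L(1+\tau\log|A|).$$
Hence this profile has $\delta\le L(1+\tau\log|A|)\,\underline p^{-L}$. It therefore matters which profiles learning can reach.

## 5. Convergence Results

In episodic individual Q-learning, which builds on Leslie and Collins (2005), agent $i$ keeps estimates $\hat q^i(s,t,\cdot)$ and $\hat v^i(s,t)$, with $\hat v^i(\cdot,0)=0$. At the $c$-th visit to $(s,t)$, she plays $a^i\sim x^i=\mathrm{br}(\hat q^i(s,t,\cdot))$ and sets $\hat v^i(s,t)=\hat q^i(s,t,x^i)$. After observing the reward and the next state $s'$, she updates
$$\hat q^i(s,t,a^i)\leftarrow\hat q^i(s,t,a^i)+\min\Big\{1,\frac{\alpha_c}{x^i(a^i)}\Big\}\Big(r(s,a)+\hat v^i(s',t-1)-\hat q^i(s,t,a^i)\Big).\tag{14}$$

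**Assumption 2.** *The step sizes $\alpha_c\in[0,1]$ satisfy $\sum_c\alpha_c=\infty$ and $\sum_c\alpha_c^2<\infty$.*

We say that the dynamics *converge to* a logit profile $\pi$ if $\hat v^i(s,t)\to v_t(s)$ and $\hat q^i(s,t,\cdot)\to q^i_t(s):=Q_t(s,\cdot,\pi_t^{-i}(s))$ for all $i,s,t$.

Convergence to attainable attractors with positive probability is a standard principle of stochastic approximation (Benaïm, 1999). Bravo (2016) applies it to payoff-based logit learning in repeated games. The following proof adapts it to the asynchronous updates (14), using a weighted maximum norm as in Tsitsiklis (1994).

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold and $G$ is aperiodic. Let $\pi$ be a stable logit profile.*

*(a) For every $\zeta>0$, the dynamics converge to $\pi$ with probability at least $1-\zeta$ if the initial estimates are close enough to those of $\pi$ and $\sum_c\alpha_c^2$ is small enough.*

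*(b) From every initialization, and with no further condition on the step sizes, the dynamics converge to $\pi$ with positive probability.*

*Proof.* The estimates at $(s,t)$ never exceed, in absolute value, the largest initial absolute value plus $t$. Action probabilities are thus bounded away from zero. Since $G$ is strongly connected and aperiodic, every pair $(s,t)$ is visited infinitely often almost surely.

We use an elementary fact about recursions of the form
$$X_{k+1}=(1-\gamma_k)X_k+\gamma_k(f_k+\omega_k),\qquad\gamma_k\in[0,1].\tag{15}$$
Put $Y_k=\sum_{l<k}\gamma_l\omega_l$. Then $X_{k+1}-Y_{k+1}=(1-\gamma_k)(X_k-Y_k)+\gamma_k(f_k-Y_k)$. Consequently,
$$|X_k|\le\max\Big\{|X_0|,\max_{l<k}|f_l|\Big\}+2\max_{l\le k}|Y_l|,\tag{16}$$
$$\limsup_k|X_k|\le\limsup_k|f_k|\quad\text{if $Y_k$ converges and }\sum_k\gamma_k=\infty.\tag{17}$$

*Part (a).* By stability, there are $d_M>0$, $\lambda\in(0,1)$ and $\Lambda\ge1$ with the following properties. Within maximum-norm distance $d_M$ of each $(q_t^i(s))_i$, the corresponding map $\Psi$ is $\lambda$-Lipschitz, and the maps $q^i\mapsto q^i(\mathrm{br}(q^i))$ are $\Lambda$-Lipschitz. Put
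$$d_{t-1}=\frac{1-\lambda}{2\Lambda}\,d_t,\qquad\lambda'=\frac{1+\lambda}2.$$
Normalize the error of each $\hat q^i(s,t,a^i)$ by $d_t$, and that of each $\hat v^i(s,t)$ by $\Lambda d_t$. Let $Z_k$ be the largest absolute normalized error at the start of stage $k$, and assume $Z_0\le1/2$.

If $\sum_c\alpha_c^2$ is small, the truncation in (14) is inactive while $Z_k\le1$. Each normalized $\hat q$-error then follows (15), with $\gamma_k=\alpha_c$ at the $c$-th visit to $(s,t)$ and $\gamma_k=0$ otherwise. The terms $\omega_k$ are uniformly bounded martingale differences, and
$$|f_k|\le\big(\lambda+\Lambda d_{t-1}/d_t\big)Z_k=\lambda'Z_k.$$

Stop the finitely many martingales $Y$ when $Z_k$ first exceeds $1$. Their second moments are at most a constant times $\sum_c\alpha_c^2$, so they converge almost surely. If this sum is small enough, Doob's inequality shows that they all stay within $(1-\lambda')/2$ of zero with probability at least $1-\zeta$.

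On that event, (16) keeps every normalized $\hat q$-error at most $1$. The choice of $\Lambda$ does the same for the $\hat v$-errors, so the stopping never occurs. Each $\hat v$-entry is refreshed infinitely often. Thus (17) gives $\limsup Z_k\le\lambda'\limsup Z_k$, and $Z_k\to0$.

*Part (b).* The argument for (a) can start after any finite history at which $Z_k\le1/2$ and all visit counts are sufficiently large, because the remaining sums of $\alpha_c^2$ are then small. It suffices to find one such history with positive probability.

Consider an auxiliary process in which actions are drawn from $\pi$, while the estimates are updated by the same formulas, with $x^i$ still computed from $\hat q^i$. Again the estimates are bounded and every $(s,t)$ is visited infinitely often. We show by induction on $t$ that the estimates converge to those of $\pi$ almost surely.

Fix an entry $\hat q^i(s,t,a^i)$. Its error follows (15), where $\gamma_k$ is the step actually applied to it. Here $\omega_k$ is the sampling noise, centered given the past and agent $i$'s action. The term $|f_k|$ is at most the largest error of $\hat v^i(\cdot,t-1)$, which tends to zero by induction.

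At the $c$-th visit, $\gamma_k$ is at most a constant times $\alpha_c$, so $Y_k$ converges. It is at least $\alpha_c$ whenever $a^i$ is drawn. These draws are independent across visits and have a fixed positive probability, so $\sum_k\gamma_k=\infty$ almost surely. By (17), the $\hat q$-entries converge, and hence so does $\hat v^i(s,t)$.

The required finite history therefore has positive probability in the auxiliary process. It also has positive probability under the actual dynamics, because logit responses have full support. The estimates are the same function of the history in both processes. $\square$

**Corollary 2.** *Take $\tau$ and $M$ as in Theorem 2, any step sizes satisfying Assumption 2, and any initialization. With positive probability, episodic individual Q-learning in the ladder game converges to a profile whose error exceeds $\epsilon$ from every initial state.*

*Proof.* Apply Theorem 3(b) to the profile of Theorem 2. $\square$

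For two agents, the ladder game meets all the hypotheses of Sayin (2023, Theorem 3). Combined with Theorem 1 above, that result guarantees small error almost surely for small $\tau$ and episodes of tower length. Corollary 2 shows that this length is needed.

## 6. Conclusion

In identical-interest SGs with a strongly connected graph, logit smoothing makes the error due to the finite horizon decay as $1/M$. At low temperature, the worst-case constant is a tower of height $n-1$, and almost-sure guarantees for episodic individual Q-learning inherit it. The lower bound depends on equilibrium selection, and this paper does not estimate how likely that selection is from a typical initialization. It remains open whether much shorter episodes suffice with high probability when all estimates start at zero.
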